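# Helly-type theorems for traveling salesman tours and paths of lines and rays in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every $k$ members of a finite set of lines, or of rays, in the plane can be visited by a tour of length $1$. How long can a shortest tour of the whole set be? We show that the answer is $1+\Theta(1/k^2)$, and that for $k=3$ it lies between $\sqrt2$ and $1.431$. For pairwise disjoint rays it is $1+(\pi^2/6+o(1))/k^2$. These bounds extend to minimum-perimeter intersecting polygons of closed convex sets (pairwise disjoint ones, for the last bound). For paths, the answer is $1+\Theta(1/k)$ for lines, and lies between $2$ and $2+O(1/k^2)$ for rays. As a tool, we show that every finite set of lines has a shortest path whose total curvature is bounded by an absolute constant.

**Keywords:** Traveling salesman problem with neighborhoods, Helly-type theorem, minimum-perimeter intersecting polygon, total curvature, lines, rays.

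## 1 Introduction

The traveling salesman problem with neighborhoods, introduced by Arkin and Hassin [4], asks for a shortest closed curve (a *tour*) or open curve (a *path*) that meets each of several given regions. For lines and for rays in the plane, Jonsson [7] and Dumitrescu [5] obtained linear-time approximation algorithms. Approximation schemes are now known for tours and paths of lines [3], as is an exact polynomial-time algorithm for tours of rays [2].

The algorithms in [5] solve a constant number of linear programs in four variables, and the value of such a program is determined by four constraints. So a bounded number of the input regions always accounts for a fixed fraction of the optimal length. In this paper we ask how large a fraction $k$ well-chosen regions account for.

For a finite set $\mathcal F$ of lines or rays, let $\tau(\mathcal F)$ and $\lambda(\mathcal F)$ be the lengths of a shortest tour and of a shortest path. Let $\tau_k(\mathcal F)$ and $\lambda_k(\mathcal F)$ be the maxima of these lengths over all subsets with at most $k$ members. For a class of inputs, the *tour ratio* $c_k$ and the *path ratio* $\rho_k$ are the smallest numbers such that
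$$\tau(\mathcal F)\le c_k\,\tau_k(\mathcal F)\qquad\text{and}\qquad \lambda(\mathcal F)\le\rho_k\,\lambda_k(\mathcal F)$$
for every $\mathcal F$ in the class. We assume $k\ge3$, since the three lines bounding a triangle have $\tau_2=\lambda_2=0$.

To our knowledge these ratios have not been studied for lines or rays, but some bounds are implicit in the known algorithms. Intersecting disks, as used in [6], give $c_3\le\pi/2$. The linear programs in [5, 7] give $c_4\le\sqrt2$. For large $k$, those in [5] give $c_k\le1.28$, as well as $\rho_k\le1.42$ for lines and $\rho_k\le 2.24$ for rays. The scheme in [3] implies that both ratios tend to $1$ for lines, by way of a number of linear programs that is exponential in a power of $1/\varepsilon$. The coreset arguments in [3, 9] reduce the number of vertices of a solution, not the number of input regions.

For the convex hull of a set of *points*, the answer is classical. Schneider [11] showed that a convex figure of perimeter $L$ has an inscribed $k$-gon of perimeter at least $L\frac k\pi\sin\frac\pi k$, with equality for the disk. Akopyan and Vysotsky [1] studied the corresponding question for open curves through $k$ boundary points. Our results are listed in Table 1.

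**Theorem 1.** *For finite sets of lines in the plane:*

(i) *$\sqrt2\le c_3\le\pi(1+\sqrt3)/6<1.431$, and as $k\to\infty$,*
$$1+\frac{\pi^2}{6k^2}\le\frac{\pi}{k\sin(\pi/k)}\le c_k\le 1+\Big(\frac{8\pi^2}{27}+o(1)\Big)\frac1{k^2}.$$

(ii) *$\rho_k=1+\Theta(1/k)$.*

Thus the number of lines needed in the worst case to certify the optimal length within a factor $1+\varepsilon$ is $\Theta(\varepsilon^{-1/2})$ for tours and $\Theta(\varepsilon^{-1})$ for paths.

**Theorem 2.** *For finite sets of rays in the plane:*

(i) *The bounds of Theorem 1(i) hold. For pairwise disjoint rays, $c_k=1+(\pi^2/6+o(1))/k^2$.*

(ii) *$2\le\rho_k\le 2c_k=2+O(1/k^2)$. The lower bound holds for every $k$, even for pairwise disjoint rays.*

Thus no bounded number of rays certifies the length of a shortest path within a factor below $2$.

| | Tour, $k=3$ | Tour, $k\to\infty$ | Path, $k\to\infty$ |
|---|---|---|---|
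| Lines | between $1.414$ and $1.431$ | $1+\Theta(1/k^2)$ | $1+\Theta(1/k)$ |
| Rays | between $1.414$ and $1.431$ | $1+\Theta(1/k^2)$ | between $2$ and $2+O(1/k^2)$ |

*Table 1: Tour ratios and path ratios.*

The upper bounds for tours hold more generally. For a finite family $\mathcal F$ of nonempty closed convex sets, let $\tau(\mathcal F)$ be the infimum of the perimeters of its *intersecting polygons*, that is, of the convex polygonal regions that meet every member. An unbounded convex set that meets such a region also meets its boundary, so for lines and rays this agrees with the earlier definition.

**Theorem 3.** *For finite families of nonempty closed convex sets in the plane:*

(i) *$c_3\le\pi(1+\sqrt3)/6$.*

(ii) *$c_k\le1+(b^2\pi^2/6+o(1))/k^2$, where $b=4/3$ in general, and $b=1$ for families of pairwise disjoint sets.*

So disjoint convex sets behave asymptotically like points. Schneider's bound does not carry over exactly to convex sets: for $k=3$ it would give the ratio $1.209\ldots<\sqrt2$.

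**Preliminaries.** We write $u(\theta)=(\cos\theta,\sin\theta)$ and $h_K(\theta)=\max_{x\in K}\langle x,u(\theta)\rangle$. A segment is regarded as a convex polygon with two edges. The outer normal of an edge $e$ is $u(\theta_e)$. We use Cauchy's formula $\operatorname{per}(K)=\int_0^{2\pi}h_K$, and the symmetry of the mixed area: for convex polygons $K$ and $Q$,
$$\sum_{e\text{ edge of }Q}|e|\,h_K(\theta_e)=\sum_{e\text{ edge of }K}|e|\,h_Q(\theta_e). \tag{1}$$
Both facts can be found in [12].

In proving Theorem 3 we may assume that the sets are compact. Indeed, intersecting them with a sufficiently large disk changes $\tau$ arbitrarily little on each of the finitely many subfamilies.

The following lemma provides our lower bounds on tour lengths.

**Lemma 1.** *Let $Q$ be a convex polygon contained in a disk of radius $R$. Suppose that for each edge $e$ of $Q$, some member of $\mathcal G$ lies in the half-plane $\langle x,u(\theta_e)\rangle\ge p_e$. Then $\sum_e|e|\,p_e\le R\,\tau(\mathcal G)$.*

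*Proof.* Translate $Q$ so that the disk is centered at the origin. If $K$ is an intersecting polygon of $\mathcal G$, then $h_K(\theta_e)\ge p_e$. Since $h_Q\le R$, the right side of (1) is at most $R\operatorname{per}(K)$. ∎

## 2 Intersecting polygons for convex sets

This section contains the proof of Theorem 3.

**Three sets.** Suppose that $\tau_3(\mathcal F)\le4$. A closed curve of length at most $4$ lies in a unit disk. By Helly's theorem, applied to the $1$-neighborhoods of the members, some point is within distance $1$ of all of them. Take this point as the origin. In each member choose the point nearest to the origin, and let $K$ be the convex hull of the chosen points.

**Lemma 2.** *For any $x$, the directions $x_j=x+2\pi j/3$ satisfy $\sum_{j=1}^3h_K(x_j)\le1+\sqrt3$.*

*Proof.* Suppose not. Since $h_K\le1$, each term exceeds $c:=\sqrt3-1$, and any two terms sum to more than $\sqrt3$. Let $h_K(x_j)$ be attained at the chosen point $p_ju(x_j+s_j)$. Then $h_K(x_j)=p_j\cos s_j$, where $0<p_j\le1$ and $|s_j|<\pi/2$. The corresponding member lies in the half-plane $\langle z,u(x_j+s_j)\rangle\ge p_j$.

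From $\cos s_i+\cos s_j>\sqrt3$ we get $|s_i-s_j|<\pi/3$. Hence there is a triangle $T$ with outer normals $u(x_j+s_j)$. Scale it so that its longest side has length $c$. Its side lengths then satisfy $y_j\le c<\cos s_j$. Let $R$ be the radius of its smallest enclosing disk. Lemma 1 gives $\sum y_jp_j\le4R$, and so
$$\sum p_j\cos s_j\le\sum\cos s_j-\sum(1-p_j)y_j\le\sum\cos s_j-(\operatorname{per}(T)-4R). \tag{2}$$
A trigonometric calculation, given in the Appendix, shows that the right side of (2) is at most $1+\sqrt3$. This is a contradiction. ∎

Integrating over $x\in[0,2\pi/3]$ gives $\tau(\mathcal F)\le\operatorname{per}(K)\le\frac{2\pi}3(1+\sqrt3)$. By scaling, Theorem 3(i) follows.

**Many sets.** Now choose points $x_C\in C$, for $C\in\mathcal F$, whose convex hull $K$ has the minimum perimeter $L=\tau(\mathcal F)$. We may assume $L>0$. Let the edges of $K$ have normal directions $\beta_1<\dots<\beta_N$ and lengths $\ell_1,\dots,\ell_N$, and put $\beta_{i+N}=\beta_i+2\pi$. The *arc* $I_i=[\beta_{i-1},\beta_i]$ consists of the normal directions at one vertex. Let $\mu_i$ be its midpoint and $a_i\le\pi/2$ be half its length, so that $\sum a_i=\pi$.

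Call a direction $\theta$ *active* if some member of $\mathcal F$ lies in the half-plane $\langle x,u(\theta)\rangle\ge h_K(\theta)$. If the members are points, all directions are active, and applying Lemma 1 to a randomly rotated regular $k$-gon yields Schneider's theorem. In general there may be only finitely many active directions. We shall construct a random polygon that has only active normals and does nearly as well.

The first step is a form of the law of reflection.

**Lemma 3.** *Each arc $I_i$ contains active directions $\theta_i^-\le\mu_i\le\theta_i^+$ with $\theta_i^+-\theta_i^-\le a_i$. If the members of $\mathcal F$ are pairwise disjoint, then $\mu_i$ is active.*

*Proof.* Drop the index and write $I=[\alpha,\beta]$. Let $q$ be the corresponding vertex, and consider only the members $C$ with $x_C=q$. Given $y_C\in C$, move each such $x_C$ to $q+\varepsilon(y_C-q)$. The perimeter cannot decrease, so differentiating Cauchy's formula at $\varepsilon=0$ gives
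$$\int_I\max_C\,\langle y_C-q,u(\theta)\rangle\,d\theta\ge0 .$$

The left side is the maximum of $\sum_C\langle y_C-q,g_C\rangle$ over the tuples $g_C=\int_Iw_Cu$, where the $w_C\ge0$ are measurable and $\sum_Cw_C=1$. These tuples form a compact convex set. By the minimax theorem, one of them makes the sum nonnegative for all $(y_C)$. Varying one $y_C$ at a time, we get $\langle y-q,g_C\rangle\ge0$ for all $y\in C$. So the direction of each nonzero $g_C$, which lies in $I$, is active.

The sum of the $g_C$ has direction $\mu$. If some $g_C$ has direction $\mu$, take $\theta^\pm=\mu$. This happens for disjoint sets, since only one member then contains $q$. Otherwise let $\theta^-<\mu<\theta^+$ be the directions of the $g_C$ nearest to $\mu$ on the two sides. Let $w$ be the sum of those $w_C$ for which $g_C$ has direction below $\mu$.

Suppose that $\theta^+-\theta^->a$, and choose $\phi$ with $\theta^-<\phi<\phi+a<\theta^+$. Then $z=2\phi-\alpha$ is interior to $I$, and $\phi$ and $\phi+a$ are the midpoints of $[\alpha,z]$ and $[z,\beta]$. Put
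$$f^-(\theta)=\frac{\sin(\phi-\theta)}{\sin(z-\phi)},\qquad f^+(\theta)=\frac{\sin(\theta-\phi-a)}{\sin(\phi+a-z)}.$$
By the choice of $\phi$, both $\int_Iwf^-$ and $\int_I(1-w)f^+$ are positive. Both functions equal $-1$ at $z$, and $f^--f^+$ is a positive multiple of $\sin(z-\theta)$. Therefore
$$0<\int_I\big(wf^-+(1-w)f^+\big)\le\int_\alpha^zf^-+\int_z^\beta f^+=0,$$
a contradiction. ∎

Call a pair $(t,t')$ with $0<t'-t<2\pi$ a *link* if there are active directions $\theta^-,\theta^+$ with
$$\theta^-\le\frac{t+t'}2\le\theta^+\qquad\text{and}\qquad\theta^+-\theta^-\le\frac{t'-t}2 .$$
Its *cost* is $1$ if its midpoint $(t+t')/2$ is active, and $2$ otherwise.

**Lemma 4.** *Let $t_0<t_1<\dots<t_r=t_0+2\pi$. If the consecutive pairs are links of total cost at most $k$, then*
$$\tau_k(\mathcal F)\ge\sum_{i=1}^N\ell_i\max_j\cos(t_j-\beta_i).$$

*Proof.* For a link $(t,t')$ of cost $1$, join $u(t)$ to $u(t')$ by a chord of the unit circle. Its normal is active. For a link of cost $2$, join them by two edges with outer normal directions $\theta^-$ and $\theta^+$. These edges meet at the angle $\pi-(\theta^+-\theta^-)$, which is at least the inscribed angle $\pi-(t'-t)/2$. So they stay in the cap between the chord and the circular arc from $t$ to $t'$.

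We obtain a convex polygon $Q$ in the unit disk with at most $k$ edges, all with active normals. For each edge choose a member witnessing this. By Lemma 1 and (1),
$$\tau_k(\mathcal F)\ge\sum_e|e|\,h_K(\theta_e)=\sum_i\ell_i\,h_Q(\beta_i).$$
Since $Q$ contains every $u(t_j)$, the lemma follows. ∎

Fix $\delta\in(0,\pi/2)$. Define the *window* $W_i=[\beta_i-\delta,\beta_i+\delta]$, and give the arc $I_i$ the *weight* $\nu_i=\min(1,a_i/\delta)$. The next lemma is the main step. It keeps a point uniformly distributed in the window as the window slides, while moving the point only along links.

**Lemma 5.** *There is a measure-preserving map $\Phi_i:W_{i-1}\to W_i$, defined almost everywhere, that fixes $W_{i-1}\cap W_i$ and sends every other point $t$ into $W_i\setminus W_{i-1}$ so that $(t,\Phi_i(t))$ is a link. For uniformly random $t$, the expected cost (counting $0$ for a fixed point) is at most $2\nu_i$ and at most $\frac43a_i/\delta$. If $\mu_i$ is active, it is at most $a_i/\delta$.*

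*Proof.* A point moves with probability $\nu_i$, which gives the bound $2\nu_i$. Drop the index, assume $\mu=0$, and put $\Delta=\theta^+-\theta^-\le a$. Up to endpoints, $W_i\setminus W_{i-1}=E$ and $W_{i-1}\setminus W_i=-E$, where $E=[\,|a-\delta|,a+\delta]$ has length $2\min(a,\delta)$.

*Case 1: $0$ is active.* Send $-s$ to $s$ for $s\in E$. All links have cost $1$, and the expected cost is $\nu\le a/\delta$.

In the remaining cases $\theta^-<0<\theta^+$.

*Case 2: $\Delta\le\delta$.* We send $-s$ to $\sigma(s)$, where $\sigma$ is a measure-preserving bijection of $E$. The midpoint of this pair is $(\sigma(s)-s)/2$. Replacing $\sigma$ by its inverse changes the signs of the midpoints, so we may assume $\theta^+\le-\theta^-$, that is, $2\theta^+\le\Delta$.

Cut $E$, from left to right, into blocks of length $2\Delta$ and a remainder of length $r<2\Delta$. There is at least one block. On each block let $\sigma$ be the cyclic shift by $2\theta^+$. There $\sigma(s)-s$ equals $2\theta^+$ or $2\theta^+-2\Delta=2\theta^-$, so we get links of cost $1$.

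On the remainder let $\sigma$ be the identity if $r\le2\theta^+$, and the cyclic shift by $2\theta^+$ otherwise. All midpoints lie in $[\theta^-,\theta^+]$, and $s,\sigma(s)\ge2\Delta$, so we again get links. Those of cost $2$ occupy measure at most
$$\min(r,2\theta^+)\le\min(r,\Delta)\le(2\Delta+r)/3\le|E|/3.$$
The expected cost is therefore at most $\frac43\nu$.

*Case 3: $\delta<\Delta$.* Now $a>\delta$, and the windows are disjoint. We send $-a+\xi$ to $a+\xi'$, where $\xi,\xi'\in[-\delta,\delta]$. The possibly empty intervals $J^-=[-\delta,2\theta^-+\delta]$ and $J^+=[2\theta^+-\delta,\delta]$ lie in $[-\delta,\delta]$, and they are disjoint because $\delta<\Delta$.

On $J^\pm$ use the reflection $\xi'=2\theta^\pm-\xi$, which gives links of cost $1$. Elsewhere put $\xi'=\xi$. There the midpoint $\xi$ lies in $[\theta^-,\theta^+]$ and the half-length is $a\ge\Delta$, so we get a link. This last set has measure at most
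$$2\delta-(2\delta-2\theta^+)-(2\delta+2\theta^-)=2\Delta-2\delta.$$
The expected cost is at most $1+(\Delta-\delta)/\delta\le a/\delta$. ∎

After a full turn, the maps $\Phi_i$ need not bring a point back to its start. Also, they bound the cost only in expectation. We solve both problems by restarting at a few places.

**Lemma 6.** *Suppose that $I_{i+1},\dots,I_j$ have total weight at least $3$ and total length at most $\pi$. Then $(t,t')$ is a link for all $t\in W_i$ and $t'\in W_j$.*

*Proof.* Put $A=a_{i+1}+\dots+a_j$. Deleting two arcs leaves weight at least $1$, so $A\ge a_l+a_{l+1}+\delta$ for $i<l<j$. Hence $(t'-t)/2\ge A-\delta\ge a_l+a_{l+1}$. The midpoint $(t+t')/2$ is within $\delta$ of $\beta_i+A$, so it lies in $[\mu_{i+1},\mu_j]$. It therefore lies between two consecutive terms of $\theta^-_{i+1}\le\theta^+_{i+1}\le\dots\le\theta_j^-\le\theta^+_j$. By Lemma 3, such terms differ by at most $a_l+a_{l+1}$ for some $l$. ∎

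*Proof of Theorem 3(ii).* Let $k$ be large. All implied constants below are absolute. By Lemma 3, each pair $(\beta_{i-1},\beta_i)$ is a link. If $2N\le k$, Lemma 4 thus gives $\tau_k=L$. Assume from now on that $N>k/2$.

*Choice of $\delta$.* Put $k'=k-2k^{15/16}$ and start with $\delta=b\pi/k'$. If $\sum\nu_i<k/4$, decrease $\delta$ until $\sum\nu_i=k/4$. This is possible because $\sum\nu_i$ is continuous and equals $N$ for small $\delta$. In both cases
$$\delta\le b\pi/k'\qquad\text{and}\qquad k/4\le\textstyle\sum\nu_i\le k.$$
The expected costs in Lemma 5 sum to at most $k'$. Indeed, their sum is at most $b\pi/\delta=k'$ if $\delta$ was not decreased, and at most $2\sum\nu_i=k/2$ otherwise.

*Choice of the restarts.* Partition the cyclic sequence of arcs greedily into *runs* of consecutive arcs, each of weight between $3$ and $7$. Put $M=\lceil k^{3/4}\rceil$, and partition the $\Theta(k)$ runs into $O(k^{1/4})$ *groups* of between $M$ and $2M$ consecutive runs. The *mass* of a set of arcs $I_i$ is the sum of the corresponding $\ell_i$.

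In each group, fewer than $M/3$ runs have length above $6\pi/M$, and fewer than $M/3$ have more than a $3/M$ fraction of the mass of the group. Choose a run with neither property and call it a *bridge*. The bridges have total mass at most $3L/M$.

*The random polygon.* If a bridge ends with $I_j$, choose $t_j\in W_j$ uniformly at random, independently for different bridges. Put $t_l=\Phi_l(t_{l-1})$ for $l=j+1,j+2,\dots$, up to the start of the next bridge. Cross that bridge by a single link, using Lemma 6. With $t_{l+N}=t_l+2\pi$, the distinct values $t_l$ form a closed sequence of links. Let $X$ be its cost, and define its *loss*
$$Y=\sum_i\ell_i\Big(1-\max_l\cos(t_l-\beta_i)\Big)\ge0.$$

*The loss.* If $I_i$ is not in a bridge, then $t_i$ is uniform in $W_i$, so $\mathbb E[1-\cos(t_i-\beta_i)]\le\delta^2/6$. If $I_i$ is in a bridge, then some $t_l$ is within $6\pi/M+\delta$ of $\beta_i$. Thus
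$$\mathbb EY\le\Big(\frac{\delta^2}6+O(M^{-3})\Big)L\le\Big(\frac{b^2\pi^2}6+o(1)\Big)\frac L{k^2}.$$

*The cost.* Consider the arcs between two consecutive bridges. They have total weight $O(M)$. Suppose that the point moves at $I_l$ and next at $I_{l'}$. Then $\beta_{l-1}+\delta\le t_l\le\beta_{l'}-\delta$. Hence $a_l+\dots+a_{l'}\ge\delta$, and so $\nu_l+\dots+\nu_{l'}\ge1$. It follows that the cost incurred between two bridges is always $O(M)$.

These costs are independent and their sum has mean at most $k'$, so the sum has variance $O(Mk)=O(k^{7/4})$. The bridges add only $O(k^{1/4})$ to $X$. By Chebyshev's inequality, $\Pr[X>k]=O(k^{-1/8})$.

Since $Y\ge0$, some outcome has $X\le k$ and $Y\le\mathbb EY/\Pr[X\le k]=(1+o(1))\,\mathbb EY$. For this outcome Lemma 4 gives $\tau_k(\mathcal F)\ge L-Y$, which proves Theorem 3. ∎

## 3 TSP for lines

This section contains the proof of Theorem 1.

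**TSP tours.** The upper bounds follow from Theorem 3.

For $k=3$, take the four lines bounding a unit square. Any three of them meet one side of the square, so $\tau_3\le2$. A tour of all four travels at least $2$ horizontally and at least $2$ vertically, so $\tau\ge2\sqrt2$.

For general $k$, let $\mathcal L_n$ consist of the tangents to the unit circle at $n$ equally spaced points. Any $k$ of them are visited by the polygon spanned by their points of tangency, so $\tau_k(\mathcal L_n)\le2k\sin(\pi/k)$. Lemma 1, applied to a regular $n$-gon inscribed in the unit circle, gives $\tau(\mathcal L_n)\ge2n\sin(\pi/n)$. Letting $n\to\infty$ proves Theorem 1(i).

**TSP paths.** For the lower bound we use a theorem of Joris [8]: a curve whose convex hull contains a unit disk has length at least $\pi+2$.

Let $n$ be a multiple of $4$. A shortest path of $\mathcal L_n$ has length at most $2\pi$ and meets two perpendicular tangents, so it stays within distance $11$ of the origin. Its support function is at least $1$ in $n$ equally spaced directions, hence at least $1-11\pi/n$ everywhere. Thus $\lambda(\mathcal L_n)\ge(\pi+2)(1-11\pi/n)$.

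Any $k$ points of tangency avoid an open arc of length $2\pi/k$, which we may assume to be centered at $(0,1)$. The corresponding lines all meet the lower semicircle, extended vertically to the points $(\pm1,\tan(\frac\pi4-\frac\pi{2k}))$. Therefore
$$\rho_k\ge\frac{\pi+2}{\pi+2\tan(\frac\pi4-\frac\pi{2k})}=1+\Omega(1/k).$$

For the upper bound, we first select $k$ lines so that a short path visiting them comes close to every line, and then repair this path. The cost of the repair is governed by the *total curvature*, that is, the sum of the turning angles.

Call a polygonal path $\gamma=v_0v_1\dots v_m$ *taut* if its vertices are those of $\operatorname{conv}(\gamma)$, each occurring once, and no shorter path has a convex hull containing $\operatorname{conv}(\gamma)$. Shortest curves whose convex hull covers a given figure need not be convex, and describing them is posed as a problem in [10]. The next lemma limits how much a taut path can zigzag.

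**Lemma 7.** *The total curvature of a taut path is at most an absolute constant $C_0$.*

*Proof.* We may assume $m\ge2$. Let $K=\operatorname{conv}(\gamma)$. For $0<j<m$, let $\varphi_j$ be the turning angle of $\gamma$ at $v_j$, and let $\kappa_j$ be the exterior angle of $K$ there. Let $\alpha_j$ be the angle at $v_j$ between the incoming edge and the side of $K$ next to it. Define $\beta_j$ likewise for the outgoing edge. Then $\varphi_j=\alpha_j+\beta_j+\kappa_j<\pi$.

Moving $v_j$ outward along the extension of a side of $K$ enlarges the hull, so it cannot shorten $\gamma$. For the side next to the incoming edge, the derivative of the length is $\cos\alpha_j-\cos(\beta_j+\kappa_j)$. Hence $\alpha_j\le\beta_j+\kappa_j$, and symmetrically $\beta_j\le\alpha_j+\kappa_j$. It follows that
$$\varphi_j/2-\kappa_j\le\alpha_j,\beta_j\le\varphi_j/2<\pi/2. \tag{3}$$

No two edges of $\gamma$ cross, since uncrossing them would shorten it. Suppose that $\alpha_j,\beta_j>0$, so that both edges at $v_j$ are diagonals of $K$. The first of them separates $v_0,\dots,v_{j-2}$ from $v_{j+1}$, and the second separates $v_{j+2},\dots,v_m$ from $v_{j-1}$. So $v_{j-1}v_{j+1}$ is a side of $K$, and the triangle $v_{j-1}v_jv_{j+1}$ has angles $\beta_{j-1}$, $\pi-\varphi_j$ and $\alpha_{j+1}$. Thus
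$$\alpha_j,\beta_j>0\quad\Longrightarrow\quad\varphi_j=\beta_{j-1}+\alpha_{j+1}. \tag{4}$$

We claim that $\varphi_j\le10^4\max_{|i-j|\le2}\kappa_i$ for $4\le j\le m-4$. Since $\sum\kappa_i\le2\pi$, this proves the lemma with $C_0=(10^5+6)\pi$.

Suppose instead that $\kappa_i<10^{-4}\varphi$ for $|i-j|\le2$, where $\varphi=\varphi_j$. By (3) we have $\alpha_j,\beta_j\in[0.49\varphi,\varphi/2]$. By (4), after reversing $\gamma$ if necessary, $\beta_{j-1}\le\varphi/2\le\alpha_{j+1}\le\varphi$. Applying (3) and (4) alternately, we get
$$\varphi_{j+1}\in[\varphi,3\varphi],\qquad\beta_{j+1}\ge0.49\varphi,\qquad\alpha_{j+2}\in[\varphi/2,3\varphi],$$
$$\varphi_{j+2}\in[\varphi,7\varphi],\qquad\beta_{j+2}>0,\qquad\alpha_{j+3}\le7\varphi.$$

Put $\ell=|v_jv_{j+1}|$ and $\ell'=|v_{j+2}v_{j+3}|$. For $x,y\in(0,\pi/2]$ we have $\sin x/\sin y\ge\min(1,x/y)$. The law of sines in three consecutive triangles therefore gives
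$$|v_{j-1}v_j|\ge\ell,\qquad\tfrac{0.49}3\,\ell\le|v_{j+1}v_{j+2}|\le\ell,\qquad\ell'\ge\tfrac{0.49}7\cdot\tfrac{0.49}3\,\ell\ge\frac\ell{100}.$$

One side of $K$ at $v_j$ is $v_jv_{j+2}$. Let $vv_j$ be the other. Since $\kappa_j<\alpha_{j+2}$, the extension of $vv_j$ beyond $v_j$ meets the extension of $v_{j+1}v_{j+2}$ beyond $v_{j+2}$ at a point $w$. We have
$$d:=|v_{j+2}w|=\frac{|v_jv_{j+2}|\sin\kappa_j}{\sin(\alpha_{j+2}-\kappa_j)}\le\frac{2\ell\cdot10^{-4}\varphi}{(2/\pi)\,0.49\varphi}\le7\cdot10^{-4}\ell\le\frac{\ell'}2.$$

Delete $v_j$ from $\gamma$ and replace $v_{j+2}$ by $w$. The new hull contains $K$, because $v_j\in vw$ and $v_{j+2}\in v_{j+1}w$. Both edges at $v_j$ have length at least $\ell$, so the deletion saves at least
$$2\ell\,(1-\cos(\varphi/2))\ge\ell\varphi^2/\pi^2>0.1\,\ell\varphi^2.$$
By the law of cosines, $|wv_{j+3}|^2\le(\ell'-d)^2+\ell'd\,\varphi_{j+2}^2$. Since $d\le\ell'/2$, this gives $|wv_{j+3}|\le\ell'-d+d\,\varphi_{j+2}^2$. So the replacement costs
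$$d+|wv_{j+3}|-\ell'\le49\,d\varphi^2<0.04\,\ell\varphi^2.$$
The new path is shorter than $\gamma$, a contradiction. ∎

**Lemma 8.** *There is an absolute constant $C_1$ with the following property. If a path of length $L$ comes within distance $\eta$ of every line in a finite set $\mathcal L$, then $\lambda(\mathcal L)\le L+C_1\eta$.*

*Proof.* This is clear if all the lines are parallel, so assume they are not. Let $\Lambda(s)$ be the minimum length of a path that meets the strip of half-width $s$ around each line. The minimum exists by compactness. Adding one detour per line shows that $\Lambda$ is Lipschitz, with constant $2|\mathcal L|$. So it suffices to prove that for each $s>0$,
$$\Lambda(s-\varepsilon)\le\Lambda(s)+C_1\varepsilon+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

A path meets a strip if and only if its convex hull does. Take an optimal path for $s$ and mark one of its points in each strip. Shortcut the path to the vertices of the convex hull of the marked points. The resulting path $\gamma$ is still optimal, hence taut.

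Attach a detour around a circle of radius $\varepsilon$ to each endpoint of $\gamma$, and to each of the at most two other vertices with $\kappa_j>2\pi/3$. This costs at most $4(2\pi+2)\varepsilon$. Move every remaining vertex by $2\varepsilon$ along the bisector of its cone of outer normals. The gradient of the length at $v_j$ has norm $2\sin(\varphi_j/2)\le\varphi_j$, so by Lemma 7 this costs at most $2C_0\varepsilon+o(\varepsilon)$.

The support function has now grown by at least $\varepsilon$ in every direction, since $2\cos(\kappa_j/2)\ge1$ at the moved vertices. Hence the new path meets all strips of half-width $s-\varepsilon$. ∎

Taking $s=0$ in the shortcutting step shows that every finite set of lines has a shortest path of total curvature at most $C_0$.

We now bound $\rho_k$ from above. Let $k\ge4$ and $\lambda_k(\mathcal L)\le1$. If all lines are parallel, then $\lambda=\lambda_2$. Otherwise let $\omega\in(0,\pi/2]$ be the largest angle between two lines, attained by $g_1$ and $g_2$. By Helly's theorem, some point is within distance $1$ of all the lines. Taking it as the origin and rotating, we can write each line as
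$$\langle x,u(\theta)\rangle=p,\qquad|\theta|\le\omega,\quad|p|\le1.$$

Divide $[-\omega,\omega]$ into $m=\lfloor(k-2)/2\rfloor$ equal intervals. From each interval that contains the direction of some line, select a line with the largest $p$ and a line with the smallest $p$. Also select $g_1$ and $g_2$. Some path $\gamma$ of length at most $1$ visits these at most $k$ lines. Each point $x\in\gamma$ has inner product at most $2$ in absolute value with the unit normals of $g_1$ and $g_2$. Hence $|x|\le2/\sin(\omega/2)\le2\pi/\omega$.

Consider any line $(\theta,p)$ of $\mathcal L$. There is a selected line $(\theta',p')$ with $p'\ge p$ and $|\theta-\theta'|\le2\omega/m$. At a point $x$ where $\gamma$ meets the selected line,
$$\langle x,u(\theta)\rangle\ge p'-\frac{2\pi}\omega\cdot\frac{2\omega}m\ge p-\frac{4\pi}m.$$
Similarly, $\gamma$ has a point with $\langle x,u(\theta)\rangle\le p+4\pi/m$. So $\gamma$ comes within $4\pi/m$ of every line. Lemma 8 gives $\lambda(\mathcal L)\le1+4\pi C_1/m=1+O(1/k)$, and Theorem 1 is proved.

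## 4 TSP for rays

This section contains the proof of Theorem 2.

**TSP tours.** The upper bounds again follow from Theorem 3. For $k=3$, take four rays that contain the four sides of a unit square. As for lines, $\tau_3\le2$ and $\tau\ge2\sqrt2$.

For general $k$, take $n$ rays pointing radially outward from equally spaced points of the unit circle. Visiting the apexes shows that $\tau_k\le2k\sin(\pi/k)$, while Lemma 1 gives $\tau\ge2n\sin(\pi/n)$. These rays are pairwise disjoint, so the resulting lower bound matches Theorem 3(ii) with $b=1$.

**TSP paths.** A tour is a path, and a path traversed twice is a tour. Hence every finite set of rays satisfies
$$\lambda\le\tau\le c_k\tau_k\le2c_k\lambda_k.$$
The same comparison is used for points in [1].

For the lower bound, take the $2n+2$ vertical rays
$$\{i/n\}\times[\tfrac1{2n},\infty)\qquad\text{and}\qquad\{i/n\}\times(-\infty,-\tfrac1{2n}],\qquad i=0,\dots,n.$$
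Any two of them are at distance at least $1/n$, so $\lambda\ge(2n+1)/n>2$. Any $k$ of them are visited by the segment $[0,1]\times\{0\}$ with $k$ detours of length $1/n$, so $\lambda_k\le1+k/n$. Letting $n\to\infty$ gives $\rho_k\ge2$, and Theorem 2 is proved.

## 5 Final remarks

Several constants remain undetermined.

1. Is $c_3=\sqrt2$ for lines, or even for convex sets? Our two bounds differ by less than $1.2\%$. Lemma 2 holds with equality for the square at suitable $x$, so its constant cannot be lowered.

2. Does $k^2(c_k-1)$ converge for lines, and to what value in $[\pi^2/6,\,8\pi^2/27]$? The gap comes only from Case 2 of Lemma 5, which requires a vertex of the optimal tour that lies in two or more of the regions.

3. Does $k(\rho_k-1)$ converge for lines? Our example gives $2\pi/(\pi+2)$ as an asymptotic lower bound. A good upper bound by our method would need a much better constant in Lemma 7.

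## Appendix

**The calculation for Lemma 2.** Put $D=\operatorname{per}(T)-4R$, and recall that the longest side of $T$ has length $c=\sqrt3-1$. We must show that $\sum\cos s_j-D\le1+\sqrt3$.

The angles of $T$ are $\pi/3+s_j-s_{j+1}\in(0,2\pi/3)$, with indices modulo $3$. Call them $A\le B\le C$, and put
$$\psi=A/2\le\pi/6,\qquad\phi=(C-B)/2<\pi/4,\qquad g=\cos(\pi/6-\psi)\ge\sqrt3/2.$$
After a cyclic relabeling, $s_3-s_2=\pi/3-A$ and $|s_1-(s_2+s_3)/2|=\phi$. Hence
$$\sum\cos s_j\le\Big|\sum e^{is_j}\Big|=|1+2ge^{i\phi}|\le1+2g-\frac{4g}{1+2g}\sin^2\frac\phi2.$$
We have $4g/(1+2g)\ge3-\sqrt3$, and $\sin(\phi/2)\ge0.487\phi$ on $[0,\pi/4]$. Therefore
$$\sum\cos s_j\le1+\sqrt3\cos\psi+\sin\psi-0.3\,\phi^2. \tag{5}$$

*Case 1: $C\ge\pi/2$.* Then $R=c/2$, and
$$D=c\,\frac{\sin A+\sin B-\sin C}{\sin C}=2c\sin\psi\,\frac{\sin(B/2)}{\sin(C/2)}\ge\frac{2cB}C\sin\psi.$$
The quantity $2cB/C+(C-B)/2$ increases with $B$, because $2c/C>1/2$. Since $B\ge(\pi-C)/2$, we get
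$$\frac{2cB}C+\phi\ge\frac{c\pi}C+\frac{3C}4-c-\frac\pi4\ge\sqrt{3\pi c}-c-\frac\pi4>1.$$
So $D\ge(1-\phi)\sin\psi$. By (5),
$$\sum\cos s_j-D\le1+\sqrt3\cos\psi+\phi\sin\psi-0.3\phi^2\le1+\sqrt{3+\phi^2}-0.3\phi^2\le1+\sqrt3,$$
where the last step uses $1/(2\sqrt3)<0.3$.

*Case 2: $C<\pi/2$.* Then $R\ge c/2$ is the circumradius. Also $\phi<\psi$, because $C=\pi/2-\psi+\phi$. Thus
$$D=2R\,(\sin2\psi+2\cos\psi\cos\phi-2)\ge2c\sin\psi\,(\cos\psi-\sin\psi).$$
By (5), $\sum\cos s_j-D\le1+\sqrt3+f(\psi)\sin\psi$, where
$$f(\psi)=1-2c(\cos\psi-\sin\psi)-\sqrt3\tan(\psi/2).$$
On $[0,\pi/6]$ we have $f'\ge2c-\frac{\sqrt3}2\sec^2\frac\pi{12}>0$. Moreover $f(\pi/6)=1-c^2-\sqrt3(2-\sqrt3)=0$. Hence $f\le0$ on this interval, and the inequality holds in this case too.
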